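# HiPPO-Horizon: Linear State-Space Models Need Exponentially Many States to Forecast Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear state space model (SSM) with fixed weights can predict the next value of a smooth signal from context. This paper determines how far ahead such a model can see. For real-analytic chaotic systems, the horizon is logarithmic in the state size $N$. We give an explicit weight construction with a norm-preserving rollout that forecasts every signal bounded and analytic in a strip of half-width $\rho$ up to time $(2\rho/\pi-o(1))\log N$. Conversely, whenever an analytic system emits a signal of positive entropy, no stable linear time-invariant SSM forecasts it beyond $O(\log N)$, even with unbounded weights tuned to that system. For SRB measures the limit is $\log N$ Lyapunov times. The two constants coincide for geodesic flows on hyperbolic surfaces, and the untrained construction has the optimal constant for every process with an exponential power spectrum. We also show that the noise gain of a linear forecaster must grow doubly exponentially with the horizon.

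## 1 Introduction

A sequence model performs autoregressive in-context learning when it continues an unseen sequence without changing its weights. Building on HiPPO (Gu et al., 2020), Arangath Joseph et al. (2024) proposed a mechanism by which a linear SSM can do this. Their SSM estimates the derivative of its input and thereby predicts one step of any dynamical system. They found that training did not improve on their construction, and they left open why multi-step prediction is unstable and whether it can be repaired. This raises a basic question: how much of the future of a dynamical system can a linear SSM predict at all?

Universal predictors for signals with exponentially decaying spectra were given by Dokuchaev (2010, 2020), without a bound on their order at long horizons. Polynomial approximation with the corresponding weight converges logarithmically (Lubinsky, 2006; Bizeul and Klartag, 2025), and analytic continuation along a strip loses digits exponentially in the worst case (Trefethen, 2020). These results do not limit an SSM whose poles and readout are fitted to one particular system, and fitted readouts are used in practice (Goffinet et al., 2026).

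For a fixed system, Pan and Duraisamy (2020) count the delays needed to reproduce a periodic orbit. The closest lower bounds for chaos that we know are those of Hauser and Hölz (2025). They are exponential in the horizon when the features are the indicators of a partition, but only linear for general or delayed features.

We prove an exponential lower bound for every analytic chaotic signal, together with an exponential upper bound. The contributions are:

- An explicit SSM with a norm-preserving rollout that forecasts every analytic system to horizon $\tau$ with $e^{\pi\tau/2\rho+o(\tau)}$ states. (§3)
- A lower bound $e^{c\tau}$ on both the state size and the logarithm of the noise gain, for every analytic signal of positive entropy. It needs no genericity, uniform hyperbolicity or bound on the weights. For SRB measures, $c$ can approach a Lyapunov exponent. (§3)
- The exact exponent for processes with exponential spectra and for hyperbolic geodesic flows. In both cases the untrained construction attains it. (§3, §4)

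## 2 SSMs and Analytic Dynamical Systems

**Signals.** Let $\varphi_t$ be the flow of a real-analytic vector field $F$ on an open subset of $\mathbb R^d$. Let $K$ be a compact invariant set, $\mu$ an ergodic invariant probability measure on $K$, and $f$ a real-analytic scalar observable. The model sees
$$u(t)=f(\varphi_tz),\qquad z\sim\mu .$$
By compactness and Cauchy's existence theorem, there are $\rho,M>0$ such that every such signal satisfies
$$u\text{ is holomorphic and }|u|\le M\text{ on }\{|\operatorname{Im}t|<\rho\}.\tag{1}$$
Analytic flows on compact manifolds are included: embed the manifold analytically and use the field $F(pz)-(z-pz)$, where $p$ is the nearest-point projection. The spectral measure $\nu$ is defined by $\langle f\circ\varphi_t,f\rangle=\int e^{i\omega t}\,d\nu(\omega)$, with the inner product of $L^2(\mu)$.

**Forecasters.** A *linear forecaster* with $N\ge1$ states is a real SSM
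$$\dot x=\mathbf Ax+\mathbf Bu,\qquad y=\mathbf Cx+\mathbf Du,$$
where all eigenvalues of $\mathbf A$ have negative real part. We also allow discrete SSMs
$$x_{j+1}=\overline{\mathbf A}x_j+\overline{\mathbf B}u_j,\qquad y_j=\overline{\mathbf C}x_{j+1}+\overline{\mathbf D}u_j,$$
with any sampling step $\Delta\in(0,1]$ and $\overline{\mathbf A}$ of spectral radius below one. Autoregressive delay models are a special case. So is any rollout of these models, stable or not, because its result is a linear function of the current state and input.

Let $h$ be the impulse response, a finite measure on $[0,\infty)$, and let the transfer function $R$ be its Laplace transform. In the limit of long context, the output and its error at horizon $\tau$ are
$$Y(z)=\int f(\varphi_{-r}z)\,h(dr),\qquad \mathcal E_\tau=\|Y-f\circ\varphi_\tau\|^2=\int|R(i\omega)-e^{i\omega\tau}|^2d\nu .$$
The *gain* $G=\sup_\omega|R(i\omega)|$ measures the amplification of input perturbations. To bound the state size and the gain together, we put
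$$S=\min\{N,\ \log(e+G)\}.$$

**Chaos.** Let $\Pi$ be the Pinsker $\sigma$-algebra, the largest factor of zero entropy, and put
$$V=\|f-\mathbb E[f\mid\Pi]\|^2 .$$
Then $V>0$ exactly when the signal has positive entropy. For a K-flow, $\Pi$ is trivial and $V=\operatorname{Var}f$ is the error of always predicting the mean.

For a positive Lyapunov exponent $\lambda$, the strong unstable leaf of $z$ is
$$W^\lambda(z)=\Big\{z':\limsup_{t\to\infty}\tfrac1t\log|\varphi_{-t}z'-\varphi_{-t}z|\le-\lambda\Big\}.$$
Let $V_\lambda\le V$ be the squared $L^2$ distance from $f$ to the functions that are constant on these leaves, up to a null set. The smallest positive exponent gives the unstable leaves $W^u$, and for it $V_\lambda=V$ (Ledrappier and Young, 1985, Part I, Theorem B). The measure $\mu$ is *SRB* if it has a positive exponent and its conditional measures on unstable leaves are absolutely continuous.

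## 3 Forecasting Dynamical Systems with SSMs

We proceed in three steps. In **(1)** we construct an SSM whose rollout preserves the norm of the state. In **(2)** we bound its error. In **(3)** we bound what any linear forecaster can achieve.

**(1)** Let $N\ge2$ and $\kappa=N^2$, and let $e_0,\dots,e_{N-1}$ be the standard basis. Let $\mathbf J$ be the skew-symmetric tridiagonal matrix with $\mathbf J_{n,n+1}=n+1$. Define
$$\mathbf C=e_0^\top,\qquad \mathbf B=\frac{(\mathbf J+\kappa I)^Ne_{N-1}}{(N-1)!},\qquad \mathbf A=\mathbf J-\mathbf B\mathbf C,\qquad\mathbf D=0.\tag{2}$$
The matrix $\mathbf J$ is the recurrence matrix of the Meixner–Pollaczek polynomials. It also appears in chromatic expansions (Ignjatović, 2009) and in operator growth (Parker et al., 2019). The vector $\mathbf B$ is Ackermann's pole-placement formula for a high-gain observer (see Khalil and Praly, 2014).

**Proposition 1 (Construction).** *Put $v_j=(I+\mathbf J/\kappa)^je_{N-1}$. Then $v_0,\dots,v_{N-1}$ is a basis, and*
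$$\mathbf Av_j=\kappa(v_{j+1}-v_j)\quad(j<N-1),\qquad \mathbf Av_{N-1}=-\kappa v_{N-1}.$$
*In particular, every eigenvalue of $\mathbf A$ equals $-\kappa$. Feeding the output back as input gives $\dot x=\mathbf Jx$, which preserves $\|x\|_2$.*

*Proof.* The first nonzero coordinate of $v_j$ has index $N-1-j$. So these vectors form a basis, and $\mathbf Cv_j=0$ for $j<N-1$. Moreover $\mathbf Cv_{N-1}=(N-1)!/\kappa^{N-1}$, whence $\mathbf B\mathbf Cv_{N-1}=\kappa v_N$. The formulas follow from $\mathbf Jv_j=\kappa(v_{j+1}-v_j)$. Finally, $\mathbf A+\mathbf B\mathbf C=\mathbf J$. ∎

**(2)** The construction depends on the signal only through a time scale.

**Theorem 2 (Rollout Error).** *Let $u$ satisfy (1) and put $\alpha=\pi/4\rho$. Run $\dot x=\alpha(\mathbf Ax+\mathbf Bu)$ from $x(0)=0$ with the weights (2). For all $t\ge2\log(6N^2)/(\alpha N)$ and $\tau\ge0$,*
$$\big|u(t+\tau)-\mathbf Ce^{\alpha\tau\mathbf J}x(t)\big|\le16M\,(2+\alpha N\tau)\exp\!\Big(-\frac N4\,e^{-\pi\tau/2\rho}\Big).$$
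*At every horizon, the forecast is bounded by $7M\sqrt N$ and its gain by $(3N)^{4N}$. The error bound also holds in $L^2(\mu)$ when (1) holds for $u$ as an $L^2(\mu)$-valued function.*

The proof is in Appendix A. Taking $N=\lceil\tau^2e^{\pi\tau/2\rho}\rceil$ makes the error tend to zero as $\tau\to\infty$. If $\rho$ is unknown and $\tau=o(\log N)$, the choice $\alpha=(\log N)/4\tau$ gives a single sequence of SSMs whose error tends to zero on every analytic system.

**(3)** The construction uses a context whose length tends to zero, so it extrapolates and learns nothing about the system. One might expect an SSM with a long context, trained on the system, to do much better. Our main theorem rules this out.

**Theorem 3 (Lower Bound for Chaos).** *Consider any system and observable as in §2.*

*(a) For every $\varepsilon\in(0,V)$ there is $c>0$ such that, for all large $\tau$, every linear forecaster with $\mathcal E_\tau\le\varepsilon$ satisfies*
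$$S\ge e^{c\tau}.\tag{3}$$

*(b) If $\mu$ is SRB, $\lambda$ is a positive Lyapunov exponent and $\varepsilon\in(0,V_\lambda)$, then this holds for every $c<\lambda$.*

The proof is in Appendix B. Its idea is that points on one unstable leaf have exponentially close pasts. On a piece of the leaf, the output of any accurate forecaster is therefore close to a polynomial of degree $O(S\log(2+S))$, wherever its poles lie. The true future oscillates exponentially often on the same piece.

A second argument, given in Appendix C, uses only the spectrum. It is a quantitative form of the logarithmic integral criterion of Krein and Wiener.

**Theorem 4 (Lower Bound for Exponential Spectra).** *Let $u$ be any real, mean-square continuous stationary process with spectral measure $\nu\ge w(\omega)\,d\omega$. Suppose that, for some $\rho>0$,*
$$\int_{-b}^b\frac{\log^+(1/w(\omega))}{1+\omega^2}\,d\omega\le(4\rho+o(1))\log b\qquad(b\to\infty).$$
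*If $0<\varepsilon<\int w$ and $c<\pi/2\rho$, then for all large $\tau$ every linear forecaster with $\mathcal E_\tau\le\varepsilon$ satisfies (3).*

Let $N^*(\tau,\varepsilon)$ be the least state size with which error $\varepsilon$ is attainable at horizon $\tau$.

**Corollary 5 (State Size).** *Under (1), for $0<\varepsilon<V$,*
$$0<\liminf_{\tau\to\infty}\frac{\log N^*(\tau,\varepsilon)}\tau\le\limsup_{\tau\to\infty}\frac{\log N^*(\tau,\varepsilon)}\tau\le\frac\pi{2\rho}.$$
*For an SRB measure and $\varepsilon<V_\lambda$, the lower limit is at least $\lambda$.*

*If instead $\nu=w\,d\omega$, with $\log w$ locally integrable and $\log w(\omega)=-(2\rho+o(1))|\omega|$ as $|\omega|\to\infty$, then for $0<\varepsilon<\int w$,*
$$N^*(\tau,\varepsilon)=e^{\pi\tau/2\rho+o(\tau)}.$$
*All these statements also hold with $N^*$ replaced by the infimum of $\log(e+G)$.*

*Proof.* Theorems 3 and 4 give the lower bounds. Theorem 2 gives the upper bounds, with $\log G=O(N\log N)$. In the second case, $\int e^{2\rho'|\omega|}d\nu<\infty$ for every $\rho'<\rho$, so the $L^2$ form of Theorem 2 applies with $\rho'$. ∎

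The gain bound distinguishes two kinds of multi-step instability. Growth of the rollout can be removed, by Proposition 1. Sensitivity to noise cannot. Tolerating perturbations of amplitude $\eta$ requires $G=O(1/\eta)$, and hence $\tau=O(\log\log(1/\eta))$, however many states are used.

A feed-forward readout of fixed depth does not remove the exponential cost.

**Corollary 6 (ReLU Readouts).** *Fix $\ell\ge0$ and $\varepsilon\in(0,V)$. Suppose the forecast at horizon $\tau$ is computed by one pass of a ReLU network with $\ell$ hidden layers of width at most $W$, applied to the outputs of $W$ linear forecasters. Suppose all gains and all absolute values of network weights are at most $G\ge1$. There is $c>0$, independent of $\ell$, such that for all large $\tau$, error at most $\varepsilon$ implies*
$$W\log(e+G)\ge e^{c\tau/(\ell+1)}.$$

## 4 Examples

**Geodesic Flows.** Take the geodesic flow of a compact surface of curvature $-1$, with Liouville measure. This is an SRB measure, the flow is Bernoulli (Ornstein and Weiss, 1973), and its only positive exponent is $1$. Let $f$ be a nonconstant Laplace eigenfunction with eigenvalue $\frac14+r^2$, evaluated at the base point.

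By the mean value property of eigenfunctions,
$$\langle f\circ\varphi_t,f\rangle=\|f\|^2P_{-1/2+ir}(\cosh t).$$
The Legendre function $P_{-1/2+ir}$ is holomorphic off $(-\infty,-1]$, so this correlation is holomorphic for $|\operatorname{Im}t|<\pi$. Its Taylor coefficients give the moments of $\nu$, and thus $\int e^{2\rho|\omega|}d\nu<\infty$ for all $\rho<\pi/2$. Theorems 2 and 3(b) now give
$$N^*(\tau,\varepsilon)=e^{\tau+o(\tau)}\qquad\text{for every }0<\varepsilon<\operatorname{Var}f .$$
So neither exponent, $\lambda$ or $\pi/2\rho$, can be improved in general. The transition is abrupt. With $N$ states, the untrained construction is asymptotically exact up to $(1-\delta)\log N$, while at $(1+\delta)\log N$ no trained linear SSM asymptotically beats the mean.

**The Lorenz Attractor.** At the classical parameters, the Lorenz system has an SRB measure (Tucker, 2002) with a single positive exponent $\lambda$. The first coordinate determines the other two along every orbit on which it is not identically zero. It therefore has positive entropy, and $V_\lambda=V>0$. A linear SSM observing this coordinate cannot reach any fixed error below $V$ beyond $(1+o(1))\log N$ Lyapunov times $1/\lambda$.

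**Exponential Spectra.** Exponential decay of the power spectrum is commonly observed in chaotic flows (Frisch and Morf, 1981; Sigeti, 1995). Whenever it holds in the form required by Corollary 5, training cannot improve the exponent of the construction (2). The corollary also has a purely dynamical consequence: for an SRB measure, $V_\lambda>0$ forces $\lambda\le\pi/2\rho$. Parker et al. (2019) discuss inequalities of this kind between growth rates and spectral decay.

## 5 Conclusions

A fixed linear SSM can forecast every analytic dynamical system arbitrarily far ahead, with a bounded rollout. For chaotic signals this costs exponentially many states and a doubly exponential gain. Both costs are unavoidable, even with unlimited context and training.

The lower bounds concern stable, time-invariant layers with scalar input, and the construction is in continuous time. Time invariance is essential for the bound on $N$. The forecast in Theorem 2 is an integral of the input against a fixed kernel, which a single state with a time-dependent input weight can evaluate at a prescribed time. Lower bounds for gated SSMs will therefore have to charge for the complexity of the gates. It also remains open to find the exact exponent, between $\lambda$ and $\pi/2\rho$, for systems such as the Lorenz attractor.

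## Appendix A. Rollout Error

Rescale time so that $\rho=\pi/4$ and $\alpha=1$. We first show that a disturbance in the last coordinate needs time about $\frac12\log N$ to reach the output.

**Lemma 7.** *For $0\le j<N$ and $\tau\ge0$, we have $|\mathbf Ce^{\tau\mathbf J}v_j|\le11\exp(-Ne^{-2\tau}/4)$.*

*Proof.* Put $\vartheta=\tanh(\tau+1)$ and $\gamma=\dot\vartheta/\vartheta=\vartheta^{-1}-\vartheta>0$. Let $\mathbf Q=\operatorname{diag}(\vartheta^{n+1/2})$ and $y=\mathbf Q^{-1}e^{-\tau\mathbf J}e_0$. With $y_{-1}=y_N=0$,
$$\dot y_n=-(n+\tfrac12)\gamma y_n+n\vartheta^{-1}y_{n-1}-(n+1)\vartheta y_{n+1}.$$
Since $2y_ny_{n+1}\le y_n^2+y_{n+1}^2$,
$$\tfrac12\tfrac{d}{d\tau}\|y\|_2^2=\gamma\sum_n\big[(n+1)y_ny_{n+1}-(n+\tfrac12)y_n^2\big]\le0 .$$
Hence $\|y\|_2\le(\tanh1)^{-1/2}$. By skew-symmetry,
$$\mathbf Ce^{\tau\mathbf J}v_j=y^\top\big(I+\mathbf Q\mathbf J\mathbf Q^{-1}/\kappa\big)^j\,\mathbf Qe_{N-1}.$$
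Here $\|\mathbf Q\mathbf J\mathbf Q^{-1}\|\le N(\vartheta+\vartheta^{-1})\le2.08N$. So the absolute value is at most $e^{2.08}\vartheta^N/\tanh1\le11\vartheta^N$. Finally, $\tanh s\le\exp(-2e^{-2s})$ for $s>0$, and $2e^{-2}>1/4$. ∎

**Proof of Theorem 2.** *The ideal state.* The function $\operatorname{artanh}$ maps the unit disc onto the strip. Define $a_n(t)$ by
$$H(t,z)=\frac{u(t+\operatorname{artanh}z)}{\sqrt{1-z^2}}=\sum_{n\ge0}a_n(t)z^n .$$
Then $a_0=u$. Cauchy's formula on circles of radius tending to one gives
$$|a_n(t)|\le\frac M\pi\int_0^\pi(2\sin\theta)^{-1/2}d\theta\le\sqrt2M=:m .$$
From $\partial_tH=(1-z^2)\partial_zH-zH$ we get $\dot a_n=(n+1)a_{n+1}-na_{n-1}$. So $a=(a_0,\dots,a_{N-1})^\top$ and $\delta=a-x$ satisfy
$$\dot a=\mathbf Ja+Na_Nv_0,\qquad\dot\delta=\mathbf A\delta+Na_Nv_0,\qquad\delta(0)=a(0).\tag{4}$$

*Tracking the ideal state.* Let $\|\cdot\|_*$ be the $\ell^1$ norm of the coordinates in the basis $v_0,\dots,v_{N-1}$. By Proposition 1,
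$$\|e^{t\mathbf A}\|_*\le e^{-\kappa t}\sum_{j<N}\frac{(\kappa t)^j}{j!}\le2^Ne^{-\kappa t/2},\qquad\int_0^\infty\|e^{t\mathbf A}\|_*\,dt\le\frac N\kappa=\frac1N .$$
For $n\ge1$, the vector $e_n$ lies in the span of $v_0,\dots,v_{N-2}$, so $\|\mathbf Je_n\|_*\le2\kappa\|e_n\|_*$. With $e_N=0$, we have $ne_{n-1}=\mathbf Je_n+(n+1)e_{n+1}$. Downward induction gives $\|e_n\|_*\le(3\kappa)^{N-1-n}$. Therefore every vector $y$ satisfies
$$\|e^{t\mathbf A}y\|_*\le(6\kappa)^Ne^{-\kappa t/2}\|y\|_\infty .\tag{5}$$
For $t\ge2\log(6N^2)/N$, the factor in (5) is at most one. Variation of constants in (4) then gives $\|\delta(t)\|_*\le2m$.

*The rollout.* By (4),
$$u(t+\tau)-\mathbf Ce^{\tau\mathbf J}x(t)=\mathbf Ce^{\tau\mathbf J}\delta(t)+N\int_0^\tau\mathbf Ce^{(\tau-r)\mathbf J}v_0\,a_N(t+r)\,dr .$$
Lemma 7 bounds this by $11m(2+N\tau)\exp(-Ne^{-2\tau}/4)$, and $11\sqrt2<16$. The signal entered only through linear identities and the triangle inequality, so the same proof applies to $L^2(\mu)$-valued signals.

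*Size and gain.* Since $\mathbf J$ is skew-symmetric and $\|\mathbf J\|\le2N$, we have $\|v_j\|_2\le(1+4/N^2)^{N/2}\le e$ for $j\le N$. Thus $\|x(t)\|_2\le m(\sqrt N+2e)\le7M\sqrt N$, and the rollout preserves this norm. Also $\|\mathbf B\|_\infty\le e\kappa^N$, so (5) gives
$$G\le e\int_0^\infty\|e^{t\mathbf A}\mathbf B\|_*\,dt\le\frac{2e^2}\kappa(6\kappa^2)^N\le(3N)^{4N}.\qquad∎$$

## Appendix B. Lower Bound for Chaos

Normalize $|f|\le1$ on $K$. We may assume $V>0$, so that by Ruelle's inequality the unstable dimension $k$ is positive. Every forecaster in Theorem 3 has $\|Y\|\le2$. Constants $C$ may depend on the system, the chart and the tolerance under discussion, but never on the forecaster or on $\tau$.

### B.1 Cited results

All but countably many of the maps $\varphi_t$ are ergodic (Pugh and Shub, 1971). Enlarging the unit of time, we assume that $T=\varphi_1$ is ergodic. After cutting off $F$ away from $K$, we may regard $T$ as a smooth diffeomorphism of a torus.

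**(F1) Unstable manifolds** (Barreira and Pesin, 2007). For almost every $z$, the sets $W^\lambda(z)\subset W^u(z)$ are immersed manifolds, and $W^u(z)$ is tangent to the unstable Oseledets space $E^u(z)$. If $z'\in W^\lambda(z)$, the leaf distance between $\varphi_{-t}z$ and $\varphi_{-t}z'$ is at most $e^{-(\lambda-o(1))t}$. If $\beta>0$ is below every positive exponent, then
$$|T^{-j}z'-T^{-j}z|\le Ce^{-\beta j}|z'-z|\qquad(j\ge0)$$
for $z'$ in a neighbourhood of $z$ in $W^u(z)$.

**(F2) Partitions** (Ledrappier and Young, 1985, Part I, §3 and Theorem B; Part II, §9). For each positive exponent $\lambda$ there is a measurable partition $\xi^\lambda$ whose atom at almost every $z$ lies in $W^\lambda(z)$ and contains a leaf neighbourhood of $z$. The $\sigma$-algebras $\mathcal F^\lambda_j$ of $T^{-j}\xi^\lambda$ increase with $j$ and generate the full $\sigma$-algebra.

By recurrence, typical points of one leaf share an atom of $T^L\xi^\lambda$ for large $L$. So $\bigcap_j\mathcal F_j^\lambda$ consists, up to null sets, of unions of leaves. For $W^u$ we write $\xi$ and $\mathcal F_j$. In that case $\bigcap_j\mathcal F_j=\Pi$, and we denote the conditional measures on atoms of $\xi$ by $\mu_z$.

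**(F3) Spectrum** (Rokhlin, 1967, §14). On $L^2(\mu)\ominus L^2(\Pi)$, the map $T$ has Lebesgue spectrum. This subspace is invariant under the flow, and spectral measures for $T$ are those of the flow reduced modulo $2\pi$. Hence $\nu$ has a nonzero absolutely continuous part.

**(F4) Sign patterns** (Pollack and Roy, 1993). A family of $n$ real polynomials of degree at most $\Lambda\ge1$ in $k$ variables has at most $(C_kn\Lambda)^k$ sign vectors in $\{-,0,+\}^n$.

**(F5) Tubes** (Wongkew, 1993). If $P$ is a nonconstant polynomial of degree at most $\Lambda$ and $\Lambda r\le1$, the points of $[-1,1]^k$ within distance $r$ of $\{P=0\}$ have volume at most $C_k\Lambda r$.

### B.2 Growth of the transfer function

The next lemma takes the place of a bound on the weights.

**Lemma 8.** *Suppose that $\nu$ has a nonzero absolutely continuous part, and fix $C_0>0$ and $\sigma\in(0,1]$. Every linear forecaster with $\int|R(i\omega)|^2d\nu\le C_0$ satisfies*
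$$|R(s)|\le(C|s+1|)^{2N}\quad(\operatorname{Re}s=\sigma),\qquad\int_b^{b+1}\log^+|R(i\omega)|\,d\omega\le CN\log(2+|b|)\quad(b\in\mathbb R).$$

*Proof.* Put $q(s)=s$ in continuous time and $q(s)=(1-e^{-s\Delta})/\Delta$ in discrete time. We may assume $R\ne0$. Then
$$R=\gamma\,\frac{\prod_j(q-z_j)}{\prod_j(q-p_j)},$$
with at most $N$ factors in each product. Three facts hold uniformly in $\Delta$.

1. For $\operatorname{Re}s\ge0$, we have $|q(s)|\le|s|$.
2. For $\operatorname{Re}s=\sigma$, we have $|q(s)-p_j|\ge\sigma/2$. In continuous time this follows from $\operatorname{Re}p_j<0$. In discrete time it follows from $|1-\Delta p_j|>1$ and $|1-\Delta q(s)|=e^{-\sigma\Delta}$.
3. For every $p\in\mathbb C$, the integral of $\log^+(1/|q(i\omega)-p|)$ over a unit interval is at most an absolute constant. Indeed, $|q(i\omega)-q(i\omega')|\ge|\omega-\omega'|/2$ on such an interval. If $\omega_0$ minimizes $|q(i\omega)-p|$ there, it follows that $|q(i\omega)-p|\ge|\omega-\omega_0|/4$.

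Choose a set $E$ of positive measure, inside a unit interval, on which the density of $\nu$ is bounded below. By Jensen's inequality, the mean of $\log|R(i\omega)|$ over $E$ is at most $C$. For every $p$, the mean of $\log|q(i\omega)-p|$ over $E$ is within $C$ of $\log(1+|p|)$. This follows from fact 1 for large $|p|$, and from facts 1 and 3 for bounded $|p|$. Consequently
$$|\gamma|\,\frac{\prod_j(1+|z_j|)}{\prod_j(1+|p_j|)}\le C^N.$$
For $\operatorname{Re}s\ge0$, fact 1 gives
$$|q-z_j|\le(1+|z_j|)|s+1|,\qquad\frac{1+|p_j|}{|q-p_j|}\le3|s+1|\max\{1,|q-p_j|^{-1}\}.$$
Therefore
$$|R(s)|\le(C|s+1|)^{2N}\prod_j\max\{1,|q(s)-p_j|^{-1}\}.$$
Facts 2 and 3 give the two claims. ∎

### B.3 Forecasts on unstable leaves

We use Perron's construction of the unstable manifold, and recall it to record its analyticity.

**Lemma 9.** *There are $\sigma\in(0,1]$ and $\rho_0>0$ such that almost every $z$ has a holomorphic map $\psi$ on $\{\zeta\in\mathbb C^k:\|\zeta\|_\infty<5\}$ with the following properties. Its restriction to real $\zeta$ is a diffeomorphism onto a neighbourhood of $z=\psi(0)$ in $W^u(z)$. The function*
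$$v_\zeta(t)=f(\varphi_t\psi(\zeta))-f(\varphi_tz)$$
*is holomorphic in $(\zeta,t)$ for $t$ within distance $\rho_0$ of $(-\infty,0]$, and there $|v_\zeta(t)|\le Ce^{2\sigma\operatorname{Re}t}$.*

*Proof.* Choose $\beta=2\sigma$ below every positive exponent. Put $z_j=T^jz$ and $L_{i,j}=DT^{i-j}(z_j)$. Let $P_j$ be the Oseledets projection onto $E^u(z_j)$. Oseledets' theorem, with tempered constants, gives
$$\|L_{i,j}(I-P_j)\|\le Ce^{\beta|j|/2}\quad(j\le i\le0),\qquad\|L_{i,j}P_j\|\le Ce^{\beta|j|/2-\beta(j-i)}\quad(i\le j\le0).$$
The map $T$ extends holomorphically to a complex neighbourhood of $K$. On a fixed ball we can therefore write
$$T(z_j+y)=z_{j+1}+L_{j+1,j}\,y+Q_j(y),\qquad|Q_j(y)|\le C|y|^2 .$$
For $\zeta\in E^u(z)\otimes\mathbb C$, consider the equation
$$y_i=L_{i,0}\zeta+\sum_{j<i}L_{i,j+1}(I-P_{j+1})Q_j(y_j)-\sum_{i\le j<0}L_{i,j+1}P_{j+1}Q_j(y_j),\qquad i\le0 .$$
For small $\zeta$, the bounds above make the right side a contraction on a small ball in the norm $\sup_ie^{\beta|i|}|y_i|$. Its fixed point is holomorphic in $\zeta$, is real for real $\zeta$, and has $P_0y_0=\zeta$. The points $z_i+y_i$ form a backward orbit.

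Conversely, every backward orbit that is small in this norm solves the equation with $\zeta=P_0y_0$, because an exponentially decaying backward solution of the linearized equation lies in $E^u$. By (F1), the graph $\psi(\zeta)=z+y_0(\zeta)$ therefore parametrizes $W^u(z)$ near $z$.

Restrict to a small polydisc and rescale it. The bound on $v_\zeta$ follows because $f\circ\varphi_t$ is holomorphic and uniformly Lipschitz near $K$ for $t$ in a complex neighbourhood of $[-1,1]$. ∎

We call $\psi$ a *chart* and $\psi([-1,1]^k)$ its *core*. Leaves are second countable. Hence, for almost every $z$, countably many cores cover $\mu_z$-almost all of the atom $\xi(z)$. Dominated convergence then gives the following principle.

**(P)** If a sequence of events has $\mu_z$-measure tending to zero inside each core, for almost every atom, then its $\mu$-measure tends to zero.

Replacing maps by Taylor polynomials in order to bound dynamical complexity goes back to Yomdin (1987). Here the degree is controlled by the size of the forecaster alone.

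**Lemma 10.** *Fix a chart $\psi$ and $\eta\in(0,1)$. For every linear forecaster with $\|Y\|\le2$ and every $t\le0$, there is a real polynomial $P$ of degree at most $\Lambda=CS\log(2+S)$ such that*
$$|Y(\varphi_t\psi(\zeta))-P(\zeta)|\le\eta\qquad(\zeta\in[-2,2]^k).$$
*For an arbitrary linear forecaster, degree $C\log(e+G/\eta)$ suffices, with $C$ independent of $\eta$. Neither constant depends on $t$.*

*Proof.* Suppose that $|R(s)|\le\Gamma|s+1|^m$ on the line $\operatorname{Re}s=\sigma$. The maximum principle allows $(\Gamma,m)=(G,0)$. When $\|Y\|\le2$, Lemma 8 and (F3) also allow $(\Gamma,m)=(C^N,2N)$.

Let $h_1$ be the causal impulse response of $R(s)/(s+1)^{m+2}$. Laplace inversion along $\operatorname{Re}s=\sigma$ gives $|h_1(r)|\le\Gamma e^{\sigma r}$. Moreover,
$$Y(\varphi_t\psi(\zeta))-Y(\varphi_tz)=\int v_\zeta(t-r)\,h(dr)=\int_0^\infty h_1(r)\,\big[(\partial_t+1)^{m+2}v_\zeta\big](t-r)\,dr .$$
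By Lemma 9 and Cauchy's estimate, the bracket is at most $(C(m+2))^{m+2}e^{2\sigma(t-r)}$ in absolute value. The left side is thus holomorphic on the polydisc and bounded there by
$$\Gamma_1=\Gamma\,(C(m+2))^{m+2}/\sigma .$$
Apply Cauchy's estimate on complex lines through the origin. On $[-2,2]^k$, the homogeneous part of degree $j$ is at most $\Gamma_12^{-j}$. Truncating at degree $\lceil\log_2(2+\Gamma_1/\eta)\rceil$ and adding the constant $Y(\varphi_tz)$ gives $P$. The two choices of $(\Gamma,m)$ give degrees $C\log(e+G/\eta)$ and $CN\log(2+N)$. ∎

Below, a bar denotes clipping to $[-1,1]$, which does not increase the forecast error. The *grid* is a fixed finite subset of $[-1,1]$ containing $\pm1$, with gaps at most $\eta$.

### B.4 Proof of Theorem 3(a)

For an integer $L\ge1$, put $g=\mathbb E[f\mid\mathcal F_L]-\mathbb E[f\mid\mathcal F_{-L}]$. Then $|g|\le2$ and $\langle f,g\rangle=\|g\|^2$. By (F2), $\|g\|^2\to V$ as $L\to\infty$. Fix $L$ with
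$$a:=\|g\|^2-\sqrt\varepsilon\,\|g\|>0,$$
and choose $0<c<a^2/(256kL)$ and $\eta=a/16$. Suppose that along a sequence $\tau\to\infty$ there are forecasters with $\mathcal E_\tau\le\varepsilon$ and $S<e^{c\tau}$.

*The forecasts correlate with a martingale.* Let $n=\lfloor\tau/2L\rfloor$. For $1\le i\le n$, put $t_i=(2i-1)L\le\tau$ and
$$g_i=g\circ T^{t_i},\qquad Z_i=\overline Y\circ\varphi_{t_i-\tau},\qquad X=\frac1n\sum_{i=1}^nZ_ig_i .$$
By invariance, $\|Z_i-f\circ T^{t_i}\|\le\sqrt\varepsilon$. Hence $\mathbb E[Z_ig_i]\ge a$, and
$$\mathbb EX\ge a .\tag{6}$$
Each $g_i$ is $\mathcal F_{2iL}$-measurable and has conditional mean zero given $\mathcal F_{2(i-1)L}$. These $\sigma$-algebras contain $\mathcal F_0$. So the $g_i$ are martingale differences under almost every $\mu_z$. For each fixed $y\in[-1,1]^n$, Azuma's inequality gives
$$\mu_z\Big(\frac1n\sum_iy_ig_i>\frac a4\Big)\le e^{-na^2/128}.\tag{7}$$

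*There are few forecast sequences.* Fix a chart in the leaf of $z$. By Lemma 10, each $Y\circ\varphi_{t_i-\tau}\circ\psi$ is within $\eta$ of a polynomial $P_i$ of degree at most $\Lambda\le e^{c\tau+o(\tau)}$. The signs of $P_i-b$, for $b$ in the grid, determine $\overline{P_i}$ to within $\eta$. By (F4), there is a set of at most $(Cn\Lambda)^k$ vectors $y\in[-1,1]^n$ such that, at every point of the core, one of them satisfies $\max_i|Z_i-y_i|\le2\eta$.

For that vector, $X\le a/4+\frac1n\sum_iy_ig_i$. A union bound and (7) give
$$\mu_z\big(\text{core}\cap\{X>a/2\}\big)\le(Cn\Lambda)^ke^{-na^2/128}\longrightarrow0$$
by the choice of $c$. By (P), $\mu(X>a/2)\to0$. Since $|X|\le2$, it follows that $\limsup\mathbb EX\le a/2$. This contradicts (6). ∎

### B.5 Proof of Theorem 3(b)

Fix $0<c<\lambda'<\lambda$. Suppose that along a sequence $\tau\to\infty$ there are forecasters with $\mathcal E_\tau\le\varepsilon$ and $S<e^{c\tau}$. Put $r=e^{-\lambda'\tau}$ and fix $\eta\in(0,1)$.

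*The forecast is nearly constant at scale $r$.* Call $z\in K$ *bad* if some $z'\in W^u(z)\cap K$ at leaf distance at most $r$ satisfies $|\overline Y(z)-\overline Y(z')|>4\eta$.

Fix a chart and take $P$ from Lemma 10 with $t=0$. Let $\psi(\zeta)$ be a bad point of the core. For large $\tau$, its partner is $\psi(\zeta')$ with $|\zeta-\zeta'|\le Cr$, and $|\overline P(\zeta)-\overline P(\zeta')|>2\eta$. So $P$ is nonconstant and takes a grid value on the segment from $\zeta$ to $\zeta'$.

By (F5), these $\zeta$ form a set of volume at most $C\Lambda r$, which tends to zero. The conditional measures are absolutely continuous, so the conditional measure of the bad points in the core also tends to zero. By (P),
$$\mu(\text{bad})\to0.\tag{8}$$

*The forecast cannot distinguish points of a fast leaf.* Fix $L$. Draw $z\sim\mu$, and draw $z'$ conditionally independently from the same atom of $\mathcal F^\lambda_{-L}$. Almost surely $z'\in W^\lambda(z)\cap K$. By (F1), the leaf distance between $\varphi_{-\tau}z$ and $\varphi_{-\tau}z'$ is at most $r$ with probability tending to one. Since $\varphi_{-\tau}z$ has law $\mu$, (8) shows that $Z=\overline Y\circ\varphi_{-\tau}$ satisfies
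$$\mathbb P\big(|Z(z)-Z(z')|>4\eta\big)\to0 .$$
This holds for every $\eta$, and $Z$ is bounded. Therefore
$$\big\|Z-\mathbb E[Z\mid\mathcal F^\lambda_{-L}]\big\|^2=\tfrac12\,\mathbb E|Z(z)-Z(z')|^2\to0 .$$
Together with $\|Z-f\|^2\le\varepsilon$, this gives $\|f-\mathbb E[f\mid\mathcal F^\lambda_{-L}]\|^2\le\varepsilon$. Letting $L\to\infty$ and using (F2), we obtain $V_\lambda\le\varepsilon$, a contradiction. ∎

### B.6 Proof of Corollary 6

Only the counting step in B.4 changes. We count layer by layer, as in Bartlett et al. (1998). For a related entropy bound on networks computing interval maps, see Bu et al. (2020).

Take $c$ from B.4 and suppose that $W\log(e+G)<e^{c\tau/(\ell+1)}$ along a sequence. The network is $(WG)^{\ell+1}$-Lipschitz in the maximum norm. By Lemma 10, on a chart we can replace all its inputs, at all $n$ times, by polynomials of degree $\Lambda\le C\log(e+WG)$, changing each output by at most $\eta$.

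Once the signs of all preactivations in earlier layers are fixed, those of the next layer are polynomials of degree at most $\Lambda$. Apply (F4) to each hidden layer, and then to the comparisons of the outputs with the grid. The number of vectors $y$ needed is at most
$$(CnW\Lambda)^{k(\ell+1)}\le e^{kc\tau+o(\tau)}.$$
The union bound with (7), followed by (P), again contradicts (6). ∎

## Appendix C. Lower Bound for Exponential Spectra

**Proof of Theorem 4.** Fix $0<c<c'<\pi/2\rho$. Suppose that along a sequence $\tau\to\infty$ there are forecasters with $\mathcal E_\tau\le\varepsilon$ and $S<e^{c\tau}$. Then $\int|R|^2w\le\int|R|^2d\nu\le C$. We show that
$$R(i\omega)e^{-i\omega\tau}\sqrt{w(\omega)}\longrightarrow0\quad\text{weakly in }L^2(\mathbb R).\tag{9}$$
Weak lower semicontinuity of the norm then gives $\liminf\mathcal E_\tau\ge\int w>\varepsilon$, a contradiction.

*The logarithmic integral.* Put $b=e^{c'\tau}$ and
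$$I=\frac1\pi\int\frac{\log^+|R(i\omega)|}{1+\omega^2}\,d\omega .$$
The range $|\omega|>b$ contributes at most $CS(\log b)/b=o(1)$. This follows from Lemma 8 if $S=N$, and from $|R|\le G$ otherwise. On $|\omega|\le b$, use
$$\log^+|R|\le\tfrac12|R|^2w+\tfrac12\log^+(1/w).$$
The hypothesis gives $I\le(2\rho/\pi+o(1))c'\tau$. So there is $\delta\in(0,\frac12)$ with $I\le(1-2\delta)\tau$ for all large $\tau$.

*Removing the high-frequency gain.* Fix $b_0>0$. Choose $\Omega>b_0$ so that
$$\frac{y^2+\omega^2}{(y^2-\omega^2)^2}\le\frac{1+\delta}{1+y^2}\qquad(|y|\ge\Omega,\ |\omega|\le b_0).$$
For $\operatorname{Re}s>0$, define
$$\Theta(s)=\frac1\pi\int_{|y|>\Omega}\log^+|R(iy)|\,\frac{s}{s^2+y^2}\,dy .$$
Since $|R(iy)|$ is even, $\operatorname{Re}\Theta$ is a Poisson integral. Thus $e^{-\Theta}$ is bounded, with boundary modulus $\min\{1,1/|R|\}$ for $|\omega|>\Omega$ and $1$ for $|\omega|<\Omega$. On $[-b_0,b_0]$ we have $\Theta(i\omega)=i\theta(\omega)$ with $\theta$ real. Differentiating under the integral gives
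$$0\le\theta'\le(1+\delta)I\le(1-\delta)\tau,\qquad|\theta''|\le C\tau .\tag{10}$$

Let $O$ be the outer function with boundary modulus $\min\{1,\sqrt w\}$ on $[-\Omega,\Omega]$ and $1$ elsewhere. It exists because $\log^+(1/w)$ is locally integrable, and it does not depend on $\tau$. The functions $ROe^{-\Theta}/(s+1)$ are uniformly bounded in the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, each is the Laplace transform of a function $h_2$ with $\|h_2\|_{L^2(0,\infty)}\le C$.

*Causality.* For $\chi\in C_c^\infty(-b_0,b_0)$, Parseval's identity gives
$$\int R(i\omega)e^{-i\omega\tau}\,\frac{O(i\omega)\chi(\omega)}{1+i\omega}\,d\omega=\int_0^\infty h_2(t)\int\chi(\omega)\,e^{i(\theta(\omega)-\omega(\tau+t))}\,d\omega\,dt .$$
By (10), the derivative of the phase has absolute value at least $\delta(\tau+t)$. One integration by parts bounds the inner integral by $C/(\tau+t)$. By Cauchy–Schwarz, the whole expression is at most $C\tau^{-1/2}$ in absolute value.

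The function $O(i\omega)/((1+i\omega)\sqrt{w(\omega)})$ is bounded and almost everywhere nonzero on $(-b_0,b_0)$. Its products with test functions $\chi$ are therefore dense in $L^2(-b_0,b_0)$. The sequence in (9) is bounded in $L^2(\mathbb R)$, and its pairing with each such product tends to zero. Since $b_0$ was arbitrary, (9) follows. ∎
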